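# Confidence limits for the residual variance in nonparametric regression

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Upper confidence limits for the variance of normal errors are compared, at a fixed level and against a local alternative, by the number of observations they lose through ignorance of the regression curve. Lower bounds are proved for all limits, quadratic or not. For a regular design and curves with bounded integrated squared second derivative, the minimax loss is of order $n^{3/10}$, with an explicit constant. It is attained to within $o(1)$ observations by the quadratic form of Buckley, Eagleson & Silverman (1988), provided that their cut-off is increased. Their own cut-off loses order $n^{11/18}$, and this order cannot be reduced by using a multiple of any positive scale-equivariant estimator that satisfies their mean squared error bound. These results are part of a trade-off between the loss at straight lines and the maximum loss, whose form changes when the former is of order $n^{2/9}$.

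*Some key words:* Adaptation; Confidence limit; Deficiency; Minimax; Roughness penalty; Second-order efficiency.

## 1. INTRODUCTION

### 1·1. *The regression problem*

Suppose that $Y_i=g(t_i)+\varepsilon_i$ $(i=1,\dots,n)$, with fixed design points and independent $N(0,\sigma^2)$ errors. Write $g$ also for the vector of means. We study performance over the class

$$g^{\mathrm T}\Omega g\le\kappa\sigma^2, \tag{1·1}$$

where $\kappa>0$ and $\Omega$ is nonnegative definite, with eigenvalues $\omega_1\le\dots\le\omega_n$. The main example is the spline case, in which (1·1) expresses the restriction $\int_0^1(g'')^2\le\kappa\sigma^2$.

Let $D_\beta$ have the eigenvectors of $\Omega$ and eigenvalues $\min(1,\beta\omega_j)$. Its cut-off is the number of $j$ with $\beta\omega_j<1$. Buckley, Eagleson & Silverman (1988) showed, in the spline case, that $Y^{\mathrm T}D_\beta Y/\operatorname{tr}(D_\beta)$ is very nearly minimax among nonnegative quadratic estimators that are unbiased for straight lines. Their cut-off $\nu_0$ is of order $n^{2/9}$, and the maximum mean squared error is

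$$2n^{-1}\sigma^4\{1+O(n^{-7/9})\}. \tag{1·2}$$

They also noted that $Y^{\mathrm T}D_\beta Y$ is the residual sum of squares about a curve estimator of Speckman (1985), whose best cut-off $\nu_1$ is of order $n^{1/5}$.

### 1·2. *Inference about the variance*

Conservative inference about $g$ calls for an upper confidence limit for $\sigma^2$. We ask how far the limits based on these quadratic forms can be improved when every other procedure is allowed to compete. The cut-offs above are both efficient to first order, so the question is one of deficiency in the sense of Hodges & Lehmann (1970).

The closest earlier work concerns point estimation. Hall & Marron (1990) obtained a residual-based estimator with the optimal second-order rate. Tong, Ma & Wang (2013) gave an efficiency bound and second-order comparisons for a method based on differences. Golubev & Krymova (2017) studied how closely a data-driven estimator follows the mean square of the errors. These results do not determine the deficiency of a one-sided limit, in which the bias enters linearly and not through its square. The role of bias in one-sided inference, and the restrictions on adaptation, are known for linear functionals of $g$; see Armstrong & Kolesár (2018).

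Several of our tools are borrowed. Priors with random signs, and weights of the form $(1-\beta\omega_j)_+$, come from signal detection (Ermakov, 1990; Ingster, 1993). Wang et al. (2008) used a random mean to imitate extra variance. The expression of a loss of power as a variance follows the approach of Bickel, Chibisov & van Zwet (1981). The logarithm in Theorem 2·3 arises by the mechanism found by Brown & Low (1996) and Efromovich & Low (1996).

## 2. MAIN RESULTS

### 2·1. *A general class of limits*

The results are stated in this section and proved in §3. Fix $0<\alpha<1$ and $h>0$, and put $\delta=hn^{-1/2}$.

A *limit* is any statistic $U$ such that $\operatorname{pr}(U\le\sigma^2)\le\alpha$ for all $\sigma$ when $g=0$. Our lower bounds need only this requirement. The limits we construct satisfy it for every $g$, whether or not (1·1) holds.

The accuracy of $U$ is its probability of excluding the false value $(1+\delta)\sigma^2$. Let $G$ be the $\chi^2_n$ distribution function and let $c=(1+\delta)G^{-1}(\alpha)$. If $g$ were known, the greatest possible accuracy would be $\gamma=G(c)$. At an arbitrary fixed $\sigma$, define the *loss*

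$$\ell(U,g)=\frac{\gamma-\operatorname{pr}_g\{U\le(1+\delta)\sigma^2\}}{u},\qquad u=\frac{\delta G'(c)}{2(1+\delta)}, \tag{2·1}$$

and let $\ell^*(U)$ be its supremum over (1·1).

For a nonzero nonnegative-definite $D$, let $U_D=Y^{\mathrm T}DY/q$, where $q$ is the $\alpha$ quantile of $Z^{\mathrm T}DZ$ for a standard normal vector $Z$. Write $U_\beta$ when $D=D_\beta$.

**Theorem 2·1.** *Suppose that the eigenvalues of $D$ lie in $[0,1]$ and that $r=1+\operatorname{rank}(I-D)=o(n)$. Put $b=g^{\mathrm T}Dg/\sigma^2$. Then*

$$\ell(U_D,g)=\operatorname{tr}\{(I-D)^2\}+2b/\delta+O(r^{3/2}n^{-1/2}+br^{1/2}+b^2), \tag{2·2}$$

*where the implied constant depends only on $\alpha$ and $h$.*

In particular, if $g=0$, discarding $k=o(n)$ observations incurs a loss $k\{1+o(1)\}$. Thus (2·1) measures loss in observations.

### 2·2. *The minimax limit*

Formula (2·2) suggests the criterion

$$L=\min_{\beta\ge0}\Big\{\sum_j(1-\beta\omega_j)_+^2+2\kappa\beta/\delta\Big\}. \tag{2·3}$$

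The next theorem shows that it governs all limits. No regularity of the design or the penalty is assumed, and $\kappa$ may depend on $n$.

**Theorem 2·2.** *Let $\beta$ attain (2·3), and suppose that its cut-off $\nu$ is $o(n)$. Then $\inf_U\ell^*(U)$, taken over all limits, and $\ell^*(U_\beta)$ are both equal to*

$$L+O\{(1+\nu)^{3/2}n^{-1/2}\},$$

*where the implied constant depends only on $\alpha$ and $h$.*

For the rest of §2 we take the spline case, with $\kappa$ fixed. Then $\omega_1=\omega_2=0$. We call the design regular if, for some $\rho>0$,

$$n\omega_j/(\rho j^4)\to1\quad\text{whenever } j\to\infty,\ j=O(n^{3/10}), \tag{2·4}$$

and we assume this. It is the usual eigenvalue approximation (Speckman, 1985), with $\rho=\pi^4$ for equally spaced points.

If $\beta\sim n/(\rho\nu^4)$, where $\nu/n^{1/8}\to\infty$ and $\nu=O(n^{3/10})$, then

$$\ell(U_\beta,0)\sim\frac{32\nu}{45},\qquad \ell^*(U_\beta)\sim\frac{32\nu}{45}+\frac{8\nu_2^5}{45\nu^4},\qquad \nu_2=\Big(\frac{45\kappa n}{4\rho\delta}\Big)^{1/5}. \tag{2·5}$$

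The optimal cut-off is asymptotic to $\nu_2$, and

$$\inf_U\ell^*(U)=L+O(n^{-1/20}),\qquad L\sim\frac89\Big(\frac{45\kappa}{4\rho h}\Big)^{1/5}n^{3/10}. \tag{2·6}$$

In large samples, therefore, no procedure improves on the maximum loss of the retuned quadratic form by any fixed fraction of one observation. Since $\nu_1\sim\{15n\kappa/(2\rho)\}^{1/5}$, the required amount of undersmoothing is given by

$$\nu_2\sim\nu_1\{3/(2\delta)\}^{1/5}.$$

### 2·3. *The price of accuracy at straight lines*

The minimax limit loses order $n^{3/10}$ observations even when $g$ is linear. One might hope to avoid this by letting the data choose the cut-off. To see what is possible, define

$$W(k)=\inf\{\ell^*(U):\ell(U,0)\le k\},\qquad k_2=32\nu_2/45.$$

**Theorem 2·3.** *Assume (2·4), and let $k$ depend on $n$.*

(i) *If $k/n^{2/9}\to\infty$ and $k\le k_2$, then*

$$W(k)\sim k+k_2^5/(4k^4).$$

*If $k\ge k_2$, then $W(k)\sim5k_2/4$. These values are attained asymptotically by limits $U_\beta$.*

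(ii) *If $k\ge3$ and $k=O(n^{2/9})$, then $W(k)$ is of exact order*

$$n^{11/18}\{\log(2+n^{2/9}/k)\}^{4/9}.$$

*This order is attained by a limit that is valid for every $g$ and is unchanged when a straight line is added to the data.*

By part (i), a limit with loss $o(n^{3/10})$ at $g=0$ cannot have maximum loss $O(n^{3/10})$. Comparison with (2·5) shows that the matrices $D_\beta$ give the best possible trade-off, constant included, for cut-offs up to $\nu_2$ that are of larger order than $\nu_0$. For the cut-offs in (2·5) of smaller order than $\nu_0$, they are beaten by an unbounded factor. Table 1 summarizes the position. We have not determined the constant in part (ii).

Table 1. *Orders of the losses for three cut-offs*

| Cut-off chosen for | Loss at a line | Maximum loss | Least maximum loss, given the loss at a line |
|---|---|---|---|
| Estimating $g$: $\nu_1$ | $n^{1/5}$ | $n^{7/10}$ | $n^{11/18}(\log n)^{4/9}$ |
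| Estimating $\sigma^2$: $\nu_0$ | $n^{2/9}$ | $n^{11/18}$ | $n^{11/18}$ |
| A limit for $\sigma^2$: $\nu_2$ | $n^{3/10}$ | $n^{3/10}$ | $n^{3/10}$ |

### 2·4. *Point estimation of the variance itself*

The loss $n^{11/18}$ in the middle row is forced by the mean squared error (1·2), even for estimators that are not quadratic.

**Theorem 2·4.** *Assume (2·4). Let $\hat\sigma^2$ be almost surely positive, with $\hat\sigma^2(xY)=x^2\hat\sigma^2(Y)$ for $x>0$. Write its mean squared error at $g=0$ as $2\sigma^4\{(n+2)^{-1}+kn^{-2}\}$. Then $k\ge0$ and, for large $n$, every limit $U$ that is a constant multiple of $\hat\sigma^2$ satisfies*

$$\ell^*(U)\ge W(Kk),$$

*where $K$ depends only on $\alpha$ and $h$. Consequently:*

(i) *if the mean squared error at $g=0$ is bounded by (1·2), then $\liminf n^{-11/18}\ell^*(U)>0$;*

(ii) *if $\ell^*(U)=O(n^{3/10})$, then $\liminf n^{-3/10}k>0$.*

## 3. TECHNICAL DETAILS

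### 3·1. *Preliminaries*

Take $\sigma=1$. After an orthogonal transformation, $Y_j=\theta_j+Z_j$ with independent standard normal $Z_j$, and (1·1) becomes $\sum\omega_j\theta_j^2\le\kappa$. The letter $K$ denotes a constant whose value may change, and $n$ is sufficiently large throughout.

Let $P_0$ and $P_1$ be the laws with zero mean and variances $1$ and $1+\delta$, and let $E_0,E_1$ be the corresponding expectations. Put $S=\sum Y_j^2$ and $a=\delta/\{2(1+\delta)\}$, and let $p_i$ be the density of $S$ at $c$ under $P_i$. Then

$$P_0(S\le c)=\gamma,\qquad P_1(S\le c)=\alpha,\qquad u=ap_0.$$

Since $c=n+O(n^{1/2})$, each of $a,p_0,p_1$ is of exact order $n^{-1/2}$, and $u$ is of exact order $n^{-1}$. Also

$$V=e^{a(S-c)}=w\,dP_1/dP_0,\qquad w=(1+\delta)^{n/2}e^{-ac}=O(1). \tag{3·1}$$

Let $1\le r=o(n)$, and put $S_r=Y_1^2+\dots+Y_r^2$ and $\xi=|S_r-r|+r^{1/2}$. Under either law, $\|\xi\|_4=O(r^{1/2})$. Let $f_i(s)$ be the conditional density of $S$ at $c+s$ under $P_i$, given $Y_1,\dots,Y_r$.

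By Fourier inversion, the $\chi^2_{n-r}$ density is uniformly $O(n^{-1/2})$ and its derivative is uniformly $O(n^{-1})$. The same bounds hold for $f_i$. Moreover $f_i(s)$ is a function of $s-S_r$, and $p_i=E_if_i(0)$. Hence

$$f_i(s)=p_i+O\{(|s|+\xi)/n\}. \tag{3·2}$$

### 3·2. *Limits based on sums of squares*

Let $\Psi=\psi(Y_1^2,\dots,Y_r^2)$, where $\psi(0)=0$ and both $\psi(x)$ and $\sum x_j-\psi(x)$ are nondecreasing in each argument. Put $T(Y)=S-\Psi$, and choose $c^*$ so that $P_1(T\le c^*)=\alpha$. Define $U$ by

$$U\le v\quad\Longleftrightarrow\quad T[\{(1+\delta)/v\}^{1/2}Y]\le c^*\qquad(v>0). \tag{3·3}$$

The definition is consistent because $T$ is continuous and nondecreasing in each $Y_j^2$. These squares are independent, and are stochastically smallest when $\theta=0$. Hence $U$ is a valid limit for every $g$.

**Lemma 3·1.** *The limit (3·3) has $c^*=c-E_0\Psi+O(rn^{-1/2})$ and*

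$$\ell(U,0)=\tfrac12\operatorname{var}_0(\Psi)+O(r^{3/2}n^{-1/2}).$$

*Proof.* Under $P_0$, the martingale differences of $\Psi$ are bounded in modulus by $Z_j^2+1$. Burkholder's inequality gives $\|\Psi-E_0\Psi\|_4=O(r^{1/2})$. Multiplying the data by $(1+\delta)^{1/2}$ changes $\Psi$ by at most $\delta S_r$. The same norm bound therefore holds under $P_1$, and $E_1\Psi-E_0\Psi=O(\delta r)$.

Put $\Psi_t=\Psi-E_0\Psi+t$. By (3·2),

$$P_1(S\le c+\Psi_t)-\alpha=E_1\int_0^{\Psi_t}f_1(s)\,ds=p_1\{t+O(\delta r)\}+O\{(r+t^2)/n\}.$$

As $r=o(n)$, this has opposite signs at $t=\pm Krn^{-1/2}$ when $K$ is large. So $c^*=c-E_0\Psi+t$ with $t=O(rn^{-1/2})$. Fix this $t$.

The events $\{S\le c\}$ and $\{S\le c+\Psi_t\}$ have equal $P_1$ probability. By (3·1),

$$u\ell(U,0)=E_0\big[(V-1)\{1(S\le c+\Psi_t)-1(S\le c)\}\big].$$

The event $|\Psi_t|>n^{1/2}$ contributes at most its $P_0$ probability plus $w$ times its $P_1$ probability, which is $O(r^{3/2}n^{-3/2})$. On the complement, the conditional expectation given $Y_1,\dots,Y_r$ is

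$$\int_0^{\Psi_t}(e^{as}-1)f_0(s)\,ds=\tfrac12ap_0\Psi_t^2+O\{n^{-3/2}\Psi_t^2(|\Psi_t|+\xi)\}.$$

Restoring the omitted event in the leading term costs $O(n^{-3/2}E_0|\Psi_t|^3)$. Thus $u\ell(U,0)=\tfrac12uE_0\Psi_t^2+O(r^{3/2}n^{-3/2})$. Finally, $E_0\Psi_t^2=\operatorname{var}_0(\Psi)+O(r^2/n)$. □

*Proof of Theorem 2·1.* Use eigenvectors of $D$ as coordinates, with eigenvalues $d_j$ equal to 1 for $j\ge r$. Rotate within this eigenspace so that $\theta_j=0$ for $j>r$. With $\Psi=\sum(1-d_j)Y_j^2$, the limit (3·3) is $U_D$, and Lemma 3·1 gives (2·2) at $g=0$.

For general $g$,

$$Y^{\mathrm T}DY=Z^{\mathrm T}DZ+M+b,\qquad M=2\sum_{j\le r}d_j\theta_jZ_j,\qquad EM^2\le4b.$$

Evaluating $\Psi_t$ and $f_0$ at $Z$, we see that the accuracy falls by

$$E\int_{\Psi_t-M-b}^{\Psi_t}f_0(s)\,ds=E\{(M+b)f_0(\Psi_t)\}+O\{(b+b^2)/n\}.$$

The term in $M$ vanishes, since $M$ is odd in $Z$ and $f_0(\Psi_t)$ is even. By (3·2), $Ef_0(\Psi_t)=p_0+O(r^{1/2}/n)$. Since $1/a=2/\delta+2$, it follows that

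$$\ell(U_D,g)-\ell(U_D,0)=2b/\delta+O(br^{1/2}+b^2). \tag{3·4}$$

This completes the proof. □

### 3·3. *A lower bound for all limits*

**Lemma 3·2.** *Suppose that $r=o(n)$ and $\sum_{j\le r}\omega_j\tau_j^2\le\kappa$. Put $A=\sum_{j\le r}\tau_j^2$ and $B=\sum_{j\le r}\tau_j^4$. For every limit $U$ and $0<\lambda\le1$,*

$$(1-\lambda)\ell(U,0)+\lambda\ell^*(U)\ge\lambda\{2A/\delta-K(A+A^2)\}-J, \tag{3·5}$$

*where $J\le Kn\lambda^2(e^{B/2}-1)$. If $B\le1$, then also*

$$J\le\frac{\lambda^2B}{\delta^2}\big[1+K\{B+\lambda B^{1/2}+(r/n)^{1/2}\}\big]. \tag{3·6}$$

*Proof.* Let $\theta_j=\pm\tau_j$ for $j\le r$, with independent symmetric signs, and let the other means be zero. Every such vector satisfies (1·1). The likelihood ratio of the mixture with respect to $P_0$ is

$$\Lambda_\tau=\prod_{j\le r}e^{-\tau_j^2/2}\cosh(\tau_jY_j),\qquad E_0\Lambda_\tau^2=\prod_{j\le r}\cosh(\tau_j^2)\le e^{B/2}.$$

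Put $R=\lambda(\Lambda_\tau-1)$ and $\phi=1(U\le1+\delta)$. The left side of (3·5) is at least $[\gamma-E_0\{(1+R)\phi\}]/u$. Since $E_1\phi\le\alpha$, (3·1) gives

$$E_0\{(1+R)\phi\}\le w\alpha+E_0(1+R-V)_+,\qquad \gamma=w\alpha+E_0(1-V)_+.$$

Almost surely,

$$(1+R-V)_+=(1-V)_++R\,1(S\le c)+H,$$

where $H=|1+R-V|$ if $V$ lies between $1$ and $1+R$, and $H=0$ otherwise. Apply (3·4) with $D=I$ to each choice of signs. This gives

$$-u^{-1}E_0\{R\,1(S\le c)\}=\lambda\{2A/\delta+O(A+A^2)\}.$$

Thus (3·5) holds with $J=E_0H/u$.

Given $Y_1,\dots,Y_r$, the density of $V$ at $v\in[\frac12,\frac32]$ is $f_0(a^{-1}\log v)/(av)$. This is $O(1)$, and by (3·2) it equals

$$(p_0/a)\{1+O(|v-1|+\xi n^{-1/2})\}.$$

When $|R|\le\frac12$, integration therefore gives

$$E_0(H\mid Y_1,\dots,Y_r)\le\min\Big[KR^2,\ \frac{p_0R^2}{2a}\{1+K(|R|+\xi n^{-1/2})\}\Big]. \tag{3·7}$$

When $|R|>\frac12$, (3·7) follows from $H\le|R|$. The first bound on $J$ is now immediate.

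For the second we use the inequality of Nelson (1973): under standard normal measure, the operator taking $F(x)$ to $EF\{3^{-1/2}x+(2/3)^{1/2}Z\}$ is a contraction from $L^2$ to $L^4$. It takes $\Lambda_{\tau\sqrt3}-1$ to $\Lambda_\tau-1$. Hence, for $B\le1$,

$$\|R\|_4\le\lambda(e^{9B/2}-1)^{1/2}\le K\lambda B^{1/2},\qquad E_0R^2\le\tfrac12\lambda^2B(1+KB).$$

Take expectations in (3·7), apply Hölder's inequality and divide by $u=ap_0$. Since $2a=\delta\{1+O(n^{-1/2})\}$, we obtain (3·6). □

We shall use the following special case. For $\beta>0$ with cut-off $r-1=o(n)$, put

$$e_j=(1-\beta\omega_j)_+,\qquad \lambda=\frac\delta\kappa\sum\omega_je_j=\frac{\delta}{\kappa\beta}\sum e_j(1-e_j),\qquad \tau_j^2=\frac{\delta e_j}{\lambda}. \tag{3·8}$$

Then $\sum\omega_j\tau_j^2=\kappa$, $\lambda A=\delta\sum e_j$ and $\lambda^2B=\delta^2\sum e_j^2$. Suppose that $0<\lambda\le1$ and $B\le1$. Since $A\le(rB)^{1/2}$, Lemma 3·2 yields

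$$(1-\lambda)\ell(U,0)+\lambda\ell^*(U)\ge\sum(2e_j-e_j^2)-K(rB+r^{3/2}n^{-1/2}). \tag{3·9}$$

### 3·4. *The minimax loss and its cut-off*

*Proof of Theorem 2·2.* The criterion in (2·3) is convex and differentiable. The minimizer is positive, because its cut-off is less than $n$. Setting the derivative equal to zero gives $\lambda=1$ in (3·8). Hence

$$\kappa\beta=\delta\sum e_j(1-e_j)\le\delta r,\qquad L=\sum(2e_j-e_j^2),\qquad B\le\delta^2r.$$

The lower bound now follows from (3·9). For the upper bound, $g^{\mathrm T}D_\beta g\le\kappa\beta\le\delta r$ throughout (1·1), so (2·2) gives $\ell^*(U_\beta)\le L+O(r^{3/2}n^{-1/2})$. □

From here on, assume (2·4). Let $\beta\sim n/(\rho\nu^4)$, with $\nu$ as in (2·5). Riemann sums give

$$r\sim\nu,\qquad\sum e_j\sim\tfrac45\nu,\qquad\sum e_j^2\sim\tfrac{32}{45}\nu,\qquad\lambda\sim(\nu/\nu_2)^5. \tag{3·10}$$

The maximum of $b=g^{\mathrm T}D_\beta g$ over (1·1) is exactly $\kappa\beta$, since $0<\beta\omega_j<1$ for some $j$. This maximum is $o(n^{1/2})$, so the remainder in (2·2) is negligible and (2·5) follows.

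The quantity $\lambda$ is nonincreasing in $\beta$ and equals 1 at the minimizer of (2·3). Applying (3·10) with $\nu=(1\pm\epsilon)\nu_2$ shows that the optimal $\beta$ is asymptotic to $n/(\rho\nu_2^4)$. This proves (2·6).

### 3·5. *Proof of Theorem 2·3*

*Part* (i). Suppose that $k\le k_2$, and put $\nu=45k/32$. The upper bound follows by applying (2·5) at $(1-\epsilon)\nu$ and letting $\epsilon$ decrease to zero.

For the lower bound, pass to a subsequence along which $\nu/\nu_2$ converges. If the limit is 1, use (2·6). Otherwise take $\beta=n/(\rho\nu^4)$ in (3·8). By (3·10), eventually $\lambda<1$, and

$$B=\delta^2\lambda^{-2}\sum e_j^2=O(n^2/\nu^9)\to0.$$

If $\ell(U,0)\le k$, then (3·9) gives

$$\lambda\ell^*(U)\ge\tfrac89\nu-(1-\lambda)k-o(\nu)=\lambda k+\tfrac14k-o(k).$$

Division by $\lambda\sim(k/k_2)^5$ gives the result. For $k\ge k_2$, note that $\inf_U\ell^*(U)\le W(k)\le W(k_2)$.

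*Part* (ii), *lower bound.* Put $N=n^{2/9}$. Let $B$ be bounded away from zero and at most $\log n$. Take

$$r=\lfloor c_1NB^{-1/9}\rfloor,\qquad\tau_j^2=(B/r)^{1/2}\quad(j\le r),$$

where $2\rho c_1^{9/2}=\kappa$. By (2·4), $\sum\omega_j\tau_j^2\le\omega_r(rB)^{1/2}\le\kappa$. Also $A=(rB)^{1/2}$ is asymptotic to $(c_1N)^{1/2}B^{4/9}$, which is $o(n^{1/2})$.

Apply (3·5), with the first bound on $J$ and with $\lambda^2=k/\{n(e^{B/2}-1)\}$, which tends to zero. If $\ell(U,0)\le k$, then

$$\ell^*(U)\ge(nN)^{1/2}\big[c_2B^{4/9}-K\{(k/N)(e^{B/2}-1)\}^{1/2}\big],$$

where the positive constants $c_2$ and $K$ do not depend on $B$.

When $N/k$ exceeds a sufficiently large constant, choose $B=\log(N/k)$. The subtracted term is then at most $K(k/N)^{1/4}$, and the first term dominates. Otherwise choose $B$ to be a small constant. The bracket is then bounded away from zero, because $k/N$ is bounded and $\frac49<\frac12$. Since $(nN)^{1/2}=n^{11/18}$, the lower bound follows.

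*Part* (ii), *upper bound.* Put $y=\log(2+N/k)$, $r=\lceil Ny^{-1/9}\rceil$ and $z^2=88y$. Then $r\le2N$ and $1\le z\le r^{1/2}$. Use the limit (3·3) based on

$$T=\min(X,\ r+zr^{1/2})+\sum_{j>r}Y_j^2,\qquad X=\sum_{j=3}^rY_j^2.$$

This statistic omits the two coordinates that represent straight lines. The corresponding $\Psi=Y_1^2+Y_2^2+(X-r-zr^{1/2})_+$ satisfies the conditions of §3·2.

The standard bound $\operatorname{pr}(\chi_r^2>r+x)\le\exp\{-\min(x^2/r,x)/8\}$ implies that

$$P_0\{X>r+(z+s)r^{1/2}\}\le e^{-(z^2+s)/8}\qquad(s\ge0).$$

Hence $E_0(X-r-zr^{1/2})_+^2\le128re^{-11y}\le k/4$. By Lemma 3·1,

$$\ell(U,0)\le2+k/8+o(1)\le k.$$

For $g$ in (1·1), put $b=\sum_{j>r}\theta_j^2\le\kappa/\omega_{r+1}$. Then $T$ is stochastically no larger than

$$\chi^2_{n-r-1}+(Z_1+b^{1/2})^2+r+zr^{1/2},$$

with independent summands. Compare this with $\chi^2_{n-r-1}+\chi^2_{r+1}$, which is at most $c$ with probability $\gamma$. The common summand has density $O(n^{-1/2})$, and $c^*-c=O(r^{1/2})$ by Lemma 3·1. Therefore

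$$\gamma-\operatorname{pr}_g(T\le c^*)\le Kn^{-1/2}(b+zr^{1/2}).$$

Both $b$ and $zr^{1/2}$ are $O(N^{1/2}y^{4/9})$. Division by $u$ completes the proof. □

### 3·6. *Proof of Theorem 2·4*

Write $\hat\sigma^2=S(1+\eta)/(n+2)$. By equivariance, $\eta>-1$ depends only on the direction of $Y$. It is therefore independent of $S$, with the same law, under $P_0$ and $P_1$. Direct calculation gives

$$E_0(\hat\sigma^2-1)^2=(2+nE\eta^2)/(n+2),$$

so that $k\ge0$ and $E\eta^2\le Kk/n^2$.

Increasing a limit increases its loss at every $g$. It is thus enough to consider $U=S(1+\eta)/x$, with $x$ chosen to give exact coverage at $g=0$. Put

$$\zeta=G\{x/(1+\eta)\},\qquad\Gamma(s)=G\{(1+\delta)G^{-1}(s)\}.$$

Then $E\zeta=\alpha$ and $u\ell(U,0)=\Gamma(\alpha)-E\Gamma(\zeta)$.

Since $\Gamma'(s)=(1+\delta)^{n/2}\exp\{-\delta G^{-1}(s)/2\}$, both $\Gamma'$ and $\Gamma''$ are $O(1)$ on a fixed neighbourhood of $\alpha$. As $0\le\Gamma\le1$, it follows that

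$$|\Gamma(s)-\Gamma(\alpha)-\Gamma'(\alpha)(s-\alpha)|\le K(s-\alpha)^2\qquad(0\le s\le1).$$

Hence $u\ell(U,0)\le K\operatorname{var}(\zeta)$.

Now $\sup_{v>0}vG'(v)=O(n^{1/2})$, which gives $|\zeta-G(x)|\le Kn^{1/2}|\eta|$ for $|\eta|\le\frac12$. The same inequality is trivial for $|\eta|>\frac12$. Thus $\operatorname{var}(\zeta)\le Kk/n$, and so $\ell(U,0)\le Kk$ and $\ell^*(U)\ge W(Kk)$.

The bound (1·2) implies $k=O(n^{2/9})$. Since $W$ is nonincreasing, (i) follows from Theorem 2·3(ii). For (ii), Theorem 2·3(i) shows that $n^{-3/10}W(Kk)\to\infty$ along any subsequence on which $k=o(n^{3/10})$. □
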